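# Worst-case errors of upper bounds for the Pallet Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pallet Loading Problem (PLP) asks for the largest number $z$ of identical rectangular boxes that can be placed orthogonally on a rectangular pallet. Letchford and Amaral proved that the packing bound, which comes from a linear programming relaxation, dominates the Barnes and Isermann bounds. They asked whether it ever exceeds $z$ by more than one. We show that it does, and we find the exact order of its worst-case error: the error is always at most $49z^{1/3}$, and it is more than $z^{1/3}/8$ on an explicit infinite family of long pallets. For the better of the Barnes and Isermann bounds, computed after perfect partition reduction, the worst-case error has exact order $z^{1/2}$. So does the largest margin by which the packing bound improves on both of them.

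*Keywords:* Packing; Pallet loading; Linear programming; Integrality gap

## 1. Introduction

An instance of the Pallet Loading Problem (PLP) consists of positive integers $L\ge W\ge a\ge b$. One seeks the maximum number $z$ of non-overlapping $a\times b$ boxes on an $L\times W$ pallet, where each box may take either of the two axis-parallel orientations.

Layouts are usually proved optimal by exhibiting a matching upper bound. Letchford and Amaral (2001) ranked the standard bounds by dominance. Their main theorem says that the *packing bound* is never worse than the Barnes and Isermann bounds, and their example of strict dominance has a margin of one box. In their experiments the packing bound was never more than $z+1$, and they left open whether this is always so.

The aim of this paper is to replace the ranking by sharp quantitative statements. We prove that, among instances with $z\le N$, the largest error of the packing bound is $\Theta(N^{1/3})$. In particular, no additive constant suffices. For example, $(L,W,a,b)=(19332,3053,185,93)$ has optimum $3420$ and packing bound at least $3422$. For the minimum of the Barnes and Isermann bounds, after perfect partition reduction, the largest error is $\Theta(N^{1/2})$. No proof depends on a computer calculation.

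Section 2 recalls the bounds and the earlier work on their accuracy. Section 3 determines the margin of dominance. Section 4 gives matching lower and upper estimates for the error of the packing bound, and Section 5 lists some remaining questions.

## 2. Known upper bounds

We write $\{x\}=x-\lfloor x\rfloor$ and $x^+=\max\{x,0\}$. Rectangles are half-open, and the pallet is $(0,L]\times(0,W]$. An *H-box* has its side of length $a$ horizontal, and a *V-box* has it vertical. The *error* of a bound is its excess over $z$. Auxiliary instances may have arbitrary positive real dimensions.

### 2.1. The Barnes bound

Define $\omega(x,y)=\min\big(\{x\}\{y\},\,(1-\{x\})(1-\{y\})\big)$ and, for $t>0$,

$$w_t(X,Y)=t\,\omega(X/t,Y/t),\qquad B_t(X,Y)=XY/t-w_t(X,Y).$$

The function $\omega$ is symmetric and takes values in $[0,1]$. In each argument it is 1-periodic, 1-Lipschitz and zero at the integers.

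The bound of Barnes (1979), which builds on Barnett and Kynch (1967), is the smaller of $\lfloor B_{a/b}(L/b,W/b)\rfloor$ and $\lfloor B_{b/a}(L/a,W/a)\rfloor$. It is at most the area bound $\lfloor LW/(ab)\rfloor$.

### 2.2. Equivalent and relaxed instances

A *feasible partition* of a length $X$ is a pair $(i,j)$ of non-negative integers with $ia+jb\le X$. We call $X$ *perfect* if equality holds for some such pair. *Perfect partition reduction* lowers $L$ and $W$ to the nearest perfect lengths and leaves $z$ unchanged (Dowsland, 1985).

A second instance is a *relaxation* of a given one if all feasible partitions of $L$ and of $W$ remain feasible in it. It is *equivalent* if the feasible partitions are the same. Dowsland (1984) and Exeler (1991) obtain bounds from such instances.

### 2.3. The Isermann bound

Isermann (1987) uses variables $x_{ij}\ge0$ and $y_{fg}\ge0$, indexed by the feasible partitions of $L$ and $W$ respectively. His bound is the maximum of $(\sum ix_{ij}+\sum fy_{fg})/b$, rounded down, subject to

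$$\sum x_{ij}\le W,\quad \sum y_{fg}\le L,\quad a\sum ix_{ij}=b\sum gy_{fg},\quad b\sum jx_{ij}=a\sum fy_{fg}. \tag{1}$$

The *hybrid bound* $U_H$ is the minimum of the Barnes and Isermann bounds, both computed after perfect partition reduction.

### 2.4. The packing bound

A *fractional packing* is a finite family of boxes in the pallet, with non-negative weights, such that the boxes containing any one point have total weight at most 1. Let $z_{LP}$ be the supremum of the total weight. For integer data it suffices to use boxes with integer corners (apply Lemma 1 below with $\alpha=a$, $\beta=b$). Thus $z_{LP}$ is the value of the linear relaxation of the set packing formulation of Beasley (1985). The *packing bound* is $U_P=\lfloor z_{LP}\rfloor$.

Letchford and Amaral (2001, Theorem 6) proved that, on every PLP instance, $U_P$ is at most the Barnes bound and at most the Isermann bound.

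### 2.5. Earlier results on accuracy

Barnes (1979) showed that his bound is attained when $a,b$ are fixed and coprime and both pallet sides are large enough. Other evidence is computational. Alvarez-Valdes et al. (2005) applied branch-and-cut to Beasley's formulation on instances with up to 100 boxes. Martins and Dell (2008) found layouts within one box of the best known bound for all equivalence classes with area ratio below 101. Friedrich (2026) proved a layout of 1038 boxes optimal by a dual certificate.

Large gaps have recently been found in two neighbouring problems: bin packing (OpenAI, 2026) and independent sets of prescribed rectangles (Ajwani et al., 2026). Those constructions choose many item sizes or rectangle positions, whereas a PLP instance has only four parameters. We know of no earlier PLP instance with $U_P\ge z+2$.

## 3. Margins of dominance

We begin with a change of scale. It is a fractional version of the familiar argument behind relaxed instances and conservative scales (Fekete and Schepers, 2004; Belov et al., 2013). For $\alpha,\beta>0$, put

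$$S(x)=\max\{i\alpha+j\beta:\ (i,j)\text{ is a feasible partition of }x\}. \tag{2}$$

**Lemma 1.** *We have $z_{LP}(L,W,a,b)\le z_{LP}(S(L),S(W),\alpha,\beta)$.*

**Proof.** The function $S$ is non-decreasing, with $S(x+a)\ge S(x)+\alpha$ and $S(x+b)\ge S(x)+\beta$. Map $(x,x+a]$ to $(S(x),S(x)+\alpha]$, and map $(x,x+b]$ to $(S(x),S(x)+\beta]$. Disjoint intervals have disjoint images.

Apply this map to both sides of each box, keeping the weights. The images lie in the new pallet. If several images share a point, the original boxes intersect pairwise. They then share a point, by the Helly property of intervals, so their total weight is at most 1. □

**Theorem 1.** *The packing bound of an instance dominates the area, Barnes and Isermann bounds of every equivalent or relaxed PLP instance.*

**Proof.** If $(L^*,W^*,\alpha,\beta)$ is a relaxation, then $S(L)\le L^*$ and $S(W)\le W^*$. By Lemma 1, its packing bound is at least that of the original instance. Now apply the theorem of Letchford and Amaral to the relaxation. □

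The next lemma extends the diagonal dual solution of Letchford and Amaral (2001, Theorem 2) to real data.

**Lemma 2.** *For all $t,X,Y>0$, we have $z_{LP}(X,Y,t,1)\le B_t(X,Y)$.*

**Proof.** Measure a set by the length of its intersection with the lines $x+y\in t\mathbb Z$, divided by $\sqrt2$. A rectangle with one side equal to $t$ has measure equal to its area divided by $t$. Hence every box has measure 1, and $z_{LP}$ is at most the measure of the pallet.

Removing such rectangles from the pallet leaves $(0,r]\times(0,s]$, where $r=t\{X/t\}$ and $s=t\{Y/t\}$. This remainder has measure $(r+s-t)^+=rs/t-w_t(X,Y)$. □

When constructing layouts for a general instance, we choose units so that $b=1$ and $a=t\ge1$. The *loss* of a layout in a rectangle is the area of the rectangle divided by $t$, minus the number of boxes. The following construction uses the classical four-block layout (see Smith and De Cani, 1980).

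**Lemma 3.** *If $X,Y\ge t$ and $Y$ is perfect, then an $X\times Y$ rectangle has a layout with loss at most $w_t(X,Y)+5Y/t$.*

**Proof.** Write $X=nt+r$ and $Y=mt+s$, with integers $n,m\ge1$ and $0\le r,s<t$. Also write $Y=ft+g$ with non-negative integers $f,g$. Call a rectangle with one side equal to $t$ a *bar*. A bar can be filled with loss less than 1.

Cut off an $(n-1)t\times Y$ rectangle. It splits into $f$ bars and a rectangle tiled by H-boxes. Cut $m-1$ further bars from the rest, leaving a $(t+r)\times(t+s)$ rectangle.

Two bars cover all of this last rectangle except an area $rs$. Alternatively, the four disjoint bars

$$(0,t]\times(0,s],\quad (t,t+r]\times(0,t],\quad (r,t+r]\times(t,t+s],\quad (0,r]\times(s,t+s]$$

cover all of it except an area $(t-r)(t-s)$. The better choice gives a total loss of at most $w_t(X,Y)+f+m+3$. Finally, $f+m+3\le5m\le 5Y/t$. □

**Instance 1.** For even $q\ge2$, take $(L,W,a,b)=(q^3,q^3,q^2+1,q^2)$. Both pallet sides are perfect.

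**Theorem 2.** *Every PLP instance satisfies*

$$\max\{z_{LP},U_H\}-z\le 5W/a\le10\sqrt z .$$

*Instance 1 has $U_P=z=q(q-1)$ and $U_H\ge z+q/2-1$.*

**Proof.** Scale to $b=1$, $a=t$, and let $L',W'\ge t$ be the reduced pallet sides. We have $U_H\le B_t(L',W')$ by definition, and $z_{LP}\le B_t(L',W')$ by Lemmas 1 and 2. Lemma 3 gives $B_t(L',W')\le z+5W/t$. The second inequality of the theorem follows from

$$z\ge\lfloor L/a\rfloor\lfloor W/a\rfloor\ge LW/(4a^2). \tag{3}$$

Now consider Instance 1 in its original units. Every feasible partition $(i,j)$ of $L$ other than $(0,q)$ has $i+j\le q-1$. Taking $\alpha=q$ and $\beta=q-1$ in (2) gives $S(L)=S(W)=q(q-1)$. Lemma 1 and a comparison of areas yield $z_{LP}\le q(q-1)$. This value is attained by $q$ rows of $q-1$ H-boxes.

Since $L=qb=qa-q$, the Barnes bound is at least $(q^2b^2-q^2)/(ab)=q^2-1$.

For the Isermann bound, put $\theta=q^3/(2q^3-q^2+q-1)$ and

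$$x_{0q}=y_{0q}=a(q-1)\theta,\qquad x_{q-1,0}=y_{q-1,0}=bq\theta,$$

with all other variables zero. This satisfies (1) and has value $2q(q-1)\theta$. As $2\theta\ge1+(q-1)/(2q^2)$, the value is at least the integer $q(q-1)+q/2-1$. □

## 4. The error of the packing bound

### 4.1. Instances with a large error

**Instance 2.** For an integer $k\ge1$, put

$$h=4k,\quad m=8k,\quad p=6k,\quad d=2p-1,\quad n=hd/2+p,$$

$$b=n-p+1,\quad a=2b-1,\quad L=2nb-p=hdb+pa,\quad W=ma+b .$$

Both pallet sides are perfect. Define

$$N_k=2mn+n-p=2mn+hp-2k=384k^3+88k^2-2k .$$

The boxes here are slightly shortened dominoes. A horizontal line gains room for an extra half-domino once it meets $p$ H-boxes, and fewer than $p$ gain it nothing. A fractional packing can evade this threshold. We shall superimpose a layout which supplies H-boxes to the lower half of the pallet and one which supplies them to the upper half. The result can be continued as if one layout had supplied both halves and the other neither.

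**Theorem 3.** *Instance 2 has $z=N_k$ and $U_P\ge N_k+k$. In particular, $U_P-z>z^{1/3}/8$.*

**Proof.** *The fractional packing.* Put $x_0=hdb$ and $e=b-p$. Then $pa=db+e$ and $L=x_0+e+db$. Also $b=24k^2-2k+1\ge m>p$, so $e>0$. We define four layouts.

Layout $P_1$ is a diagonal layout, of a kind long used in heuristics (see Nelissen, 1993). It consists of:

- $p$ H-boxes filling $(ldb,\,(l+1)db+e]\times(la,\,la+b]$, for $0\le l<h$;
- V-boxes filling $(0,\,\min\{l,h\}db]\times((l-1)a+b,\,la+b]$, for $1\le l\le m$;
- V-boxes filling $(ldb+e,\,x_0+e]\times((l-1)a,\,la]$, for $1\le l\le h$.

These rectangles are disjoint. Indeed, at a height in $(la,la+b]$ with $l<h$, they occupy three consecutive intervals, with breakpoints $ldb$ and $(l+1)db+e$. For $l\ge h$, only one rectangle meets such a height. At a height in $((l-1)a+b,la]$, only the V-rectangles with index $l$ occur, and their horizontal intervals are disjoint.

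Thus $P_1$ has $hp+mhd$ boxes. Its part to the right of $x_0$ lies in $(x_0,x_0+e]\times(0,ha]$.

Let $P_2$ be the reflection of $P_1$ in the horizontal midline of the pallet. Its part to the right of $x_0$ lies in $(x_0,x_0+e]\times(ha+b,W]$.

Let $P_3$ fill $(x_0,L]\times(0,2mb]$ with $2mp$ H-boxes. This fits, because $W-2mb=b-m\ge0$.

Let $P_4$ fill $(x_0,L]\times(ha,ha+b]$ with $p$ H-boxes. Let it also fill $(x_0+e,L]\times(0,ha]$ and $(x_0+e,L]\times(ha+b,W]$ with $md$ V-boxes in total.

No point is covered by more than two of these layouts. A point with $x\le x_0$ can be covered only by $P_1$ and $P_2$. A point with $x>x_0+e$ can be covered only by $P_3$ and $P_4$. In between, $P_1$, $P_4$ and $P_2$ occupy disjoint ranges of height.

Giving each layout weight $1/2$ therefore produces a fractional packing. Its weight is

$$hp+mhd+\tfrac12(2mp+p+md)=2mn+hp+\tfrac12(p-m)=N_k+k .$$

*A layout with $N_k$ boxes.* Take $P_3$. To its left, place $m$ rows of $hd$ V-boxes and one row of $hd/2=n-p$ H-boxes. The total is $N_k$.

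*No layout has more boxes.* We have $L=na+b-1<na+a/2$. So a feasible partition $(i,j)$ of $L$ has $i\le n$ and satisfies $(2i+j-2n)b\le i-p<b$. Hence

$$2i+j\le2n,\qquad\text{and}\qquad 2i+j\le2n-1\ \text{ if } i<p. \tag{4}$$

A feasible partition $(f,g)$ of $W$ has $f\le m$ and satisfies $(2f+g-2m-1)b\le f-m$. Hence

$$2f+g\le2m+1,\qquad\text{and}\qquad 2f+g\le2m\ \text{ if } f<m. \tag{5}$$

Take any layout, with $n_H$ H-boxes and $n_V$ V-boxes. Put $\tau=2-1/m$, and use (2) with $\alpha=\tau$ and $\beta=1$. By (5), $S(W)=2m=m\tau+1$. Apply the map of Lemma 1 to the vertical coordinate only.

The boxes remain disjoint and lie in $(0,L]\times(0,m\tau+1]$. The V-boxes now have height $\tau$ and the H-boxes have height 1. Each vertical line meets the same boxes as before, so its numbers $f$ of V-boxes and $g$ of H-boxes obey (5). Horizontal dimensions are unchanged, so the numbers $i$ of H-boxes and $j$ of V-boxes on a horizontal line obey (4).

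For $y\in(0,\tau]$, let $F(y)$ be the family of horizontal lines in the new pallet whose heights are congruent to $y$ modulo $\tau$. It has $m+1$ lines if $y\le1$, and $m$ lines if $y>1$. Every V-box meets exactly one line of $F(y)$.

*Case 1: for some $y>1$, a line of $F(y)$ meets at least $p$ H-boxes.* Let its height be $y+l\tau$. Each of these H-boxes has less than $(l+1)\tau$ of space below it and less than $(m-l)\tau$ above it. Any vertical line through such a box therefore meets at most $m-1$ V-boxes.

Exactly $2n$ vertical lines with abscissa in $(a/2)\mathbb Z$ meet the pallet. Each H-box meets two of them. Each V-box meets at least one, because $b>a/2$. At least $2p$ of these lines have $f<m$. Summing (5) over all $2n$ lines gives

$$2(n_V+n_H)\le2n(2m+1)-2p=2N_k .$$

*Case 2: there is no such line.* Let $I(y)$ count the incidences between H-boxes and lines of $F(y)$. Then $n_H=\int_0^\tau I(y)\,dy$. Put $D=m(2n-1)-n_V$.

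For $y>1$, summing the second part of (4) over $F(y)$ gives $2I(y)\le D$. In particular, $D\ge0$.

For $y\le1$, we sum the inequality $(2-1/p)i+j\le2n-1$, which follows from (4). This gives $(d/p)I(y)\le D+2n-1$.

Since $2n-1=(h+1)d$, we obtain

$$\begin{aligned}
n_V+n_H&\le m(2n-1)-D+\frac{\tau-1}{2}D+\frac pd(D+2n-1)\\
&=m(2n-1)+p(h+1)+\frac D2\Big(\frac1d-\frac1m\Big).
\end{aligned}$$

The first two terms of the last line sum to $N_k$. The third is non-positive, because $d\ge m$.

Thus $z=N_k$. The final assertion follows from $N_k<512k^3$. □

Table 1 lists the first three members of the family. By Theorem 1, the last column is also a lower estimate for the area, Barnes and Isermann bounds of every equivalent or relaxed instance.

**Table 1.** Values given by Theorem 3.

| $k$ | $(L,W,a,b)$ | Optimum | Packing bound |
|---|---|---|---|
| 1 | $(1282,383,45,23)$ | 470 | $\ge471$ |
| 2 | $(19332,3053,185,93)$ | 3420 | $\ge3422$ |
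| 3 | $(96198,10315,421,211)$ | 11154 | $\ge11157$ |

### 4.2. A matching guarantee

We return to the units $b=1$, $a=t\ge1$. The plan is to define a correction $\Delta$ to $B_t(L,W)$ by a linear program with three constraints. Its dual gives an upper estimate for $z_{LP}$, and a basic primal solution gives a layout.

Put $\nu=L/t$ and $\mu=W/t$, and assume for now that $\nu\ge\mu\ge8$. For integers $0\le i\le\nu$ and $0\le f\le\mu$, define

$$\varphi(i)=\{L-it\},\qquad \psi(f)=\{W-ft\}.$$

Thus $\varphi(i)$ is the least uncovered length on a horizontal line meeting $i$ H-boxes, and $\psi(f)$ plays the same role for a vertical line meeting $f$ V-boxes. Let $\Delta\ge0$ be the minimum of $\sum\varphi(i)x_i+\sum\psi(f)y_f$ over $x,y\ge0$, subject to

$$\sum x_i=\mu,\qquad \sum y_f=\nu,\qquad \sum ix_i+\sum fy_f=\mu\nu. \tag{6}$$

This system is feasible, because $0\le\mu\nu\le\mu\lfloor\nu\rfloor+\nu\lfloor\mu\rfloor$.

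**Lemma 4.** *If $\nu\ge\mu\ge8$, then $z_{LP}\le B_t(L,W)-\Delta+61\nu/\mu$.*

**Proof.** By linear programming duality, there is a real $\eta$ with

$$\Delta=\mu\min_i\big(\varphi(i)-\eta i\big)+\nu\min_f\big(\psi(f)-\eta f\big)+\eta\mu\nu. \tag{7}$$

Estimate the minima using $i=f=0$ if $\eta<0$, and using $i=\lfloor\nu\rfloor$, $f=\lfloor\mu\rfloor$ otherwise. In both cases,

$$0\le\Delta\le\mu+\nu-|\eta|(\mu\nu-\mu-\nu)\le2\nu-|\eta|\mu\nu/2 .$$

Hence $|\eta|\le4/\mu\le1/2$, and $\tau=t+\eta$ is at least $1/2$.

Use (2) with $\alpha=\tau$ and $\beta=1$. Then $S(L)=\nu\tau-A$ and $S(W)=\mu\tau-C$, where

$$A=\min_i\big(\varphi(i)+\eta(\nu-i)\big),\qquad C=\min_f\big(\psi(f)+\eta(\mu-f)\big).$$

We have $|A|\le1+|\eta|\nu\le5\nu/\mu$ and $|C|\le5$. Equation (7) says that $\mu A+\nu C=\Delta+\eta\mu\nu$. Therefore

$$\frac{S(L)S(W)}{\tau}=\frac{LW}{t}-\Delta+\frac{AC}{\tau}\le\frac{LW}{t}-\Delta+\frac{50\nu}{\mu}.$$

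The Lipschitz property of $\omega$ gives

$$w_\tau(S(L),S(W))\ge\tau\,\omega(\nu,\mu)-|A|-|C|\ge w_t(L,W)-11\nu/\mu .$$

Lemmas 1 and 2 give $z_{LP}\le B_\tau(S(L),S(W))$, and the result follows. □

The layout will be assembled from special rectangles. For non-negative integers $u,v,\alpha,\beta$, let $R(u,v,\alpha,\beta)$ be the rectangle with horizontal and vertical sides

$$X=u\alpha t+\lfloor v\alpha t\rfloor,\qquad Y=v\beta t+\lfloor u\beta t\rfloor .$$

We fill it by removing L-shaped pieces, following the Euclidean algorithm on $(u,v)$. Recursion on L-shaped pieces is a known heuristic technique (Lins et al., 2003). What we need is a bound on the loss.

**Lemma 5.** *The rectangle $R(u,v,\alpha,\beta)$ has a layout with loss at most $u+v$.*

**Proof.** We use induction on $u+v$. If $u=0$ or $v=0$, boxes of one orientation tile the rectangle. Transposing the rectangle gives $R(v,u,\beta,\alpha)$, so we may otherwise assume $1\le u\le v$. Put

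$$A=u\alpha t,\quad A'=\lfloor v\alpha t\rfloor-\lfloor(v-u)\alpha t\rfloor,\quad C=u\beta t,\quad C'=\lfloor C\rfloor .$$

Then $|A'-A|<1$ and $0\le C-C'<1$. Consider the four subrectangles

$$R_1=(0,A]\times(0,C'],\qquad R_2=(A,X]\times(0,C],$$

$$R_3=(0,A']\times(C',Y],\qquad R_4=(A',X]\times(C,Y].$$

H-boxes tile $R_1$, and V-boxes tile $R_2$ and $R_3$. The rectangle $R_4$ is a copy of $R(u,v-u,\alpha,\beta)$, so by induction it can be filled with loss at most $v$. The four areas sum to $XY+(A'-A)(C-C')$, and only $R_2$ and $R_3$ can intersect.

If $A'\le A$, there is no intersection, and the area outside the four rectangles is less than $1\le t$. If $A'>A$, the areas sum to at least $XY$. The intersection $(A,A']\times(C',C]$, if non-empty, then lies in a single box of $R_3$, which we delete. Either way, the loss is at most $v+1\le u+v$. □

**Lemma 6.** *If $\mu,\nu\ge8$ and $M=\lceil\sqrt{\max\{\mu,\nu\}}\,\rceil$, then $z\ge B_t(L,W)-\Delta-64M$.*

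**Proof.** A basic optimal solution of (6) has at most three positive variables. The statement is symmetric in the two pallet sides, and this proof does not use $\nu\ge\mu$. We may therefore assume that $y_f=\nu$ for a single $f$, and that $x$ places weights $\mu_1,\mu_2\ge0$ on indices $i_1,i_2$, where $\mu_1+\mu_2=\mu$.

Put $\rho_k=i_k/\nu\in[0,1]$ for $k=1,2$. The last equation of (6) gives

$$f=\sum_k(1-\rho_k)\mu_k,\qquad W-ft=t\sum_k\rho_k\mu_k. \tag{8}$$

Define

$$u_k=\lfloor\rho_kM\rfloor,\quad v_k=\lfloor(1-\rho_k)M\rfloor,\quad \alpha=\Big\lfloor\frac{\nu-2}{M}\Big\rfloor,\quad \beta_k=\Big\lfloor\frac{(\mu_k-2)^+}{M}\Big\rfloor .$$

Let $X_k,Y_k$ be the sides of $R(u_k,v_k,\alpha,\beta_k)$. We have $M-1\le u_k+v_k\le M$, with $\alpha,\beta_k\le M$ and $M\ge3$. It follows that

$$L-(2M+3)t\le X_k\le L-2t,\qquad (\mu_k-2M-3)t\le Y_k\le(\mu_k-2)^+t. \tag{9}$$

Each $Y_k$ is within 1 of a multiple of $t$. Moreover, either $Y_k=0$, or $Y_k\ge(M-1)t-1\ge t$.

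Now put

$$X_k'=L-\varphi(i_k)-X_k=(i_k-u_k\alpha)t+\big(\lfloor L-i_kt\rfloor-\lfloor v_k\alpha t\rfloor\big),$$

$$Y'=W-\psi(f)-Y_1-Y_2=\Big(f-\sum_kv_k\beta_k\Big)t+\Big(\lfloor W-ft\rfloor-\sum_k\lfloor u_k\beta_kt\rfloor\Big).$$

The length $X'_k$ is perfect, because $u_k\alpha\le\rho_k\nu=i_k$ and $v_k\alpha t\le(1-\rho_k)L=L-i_kt$. The length $Y'$ is perfect by (8), because $u_k\beta_k\le\rho_k\mu_k$ and $v_k\beta_k\le(1-\rho_k)\mu_k$. From (9) and $\sum_k(\mu_k-2)^+\le\mu-2$, we get

$$t\le X_k'\le3Mt,\qquad t\le Y'\le6Mt .$$

Arrange the pallet in three tiers. For $k=1,2$, tier $k$ contains $R(u_k,v_k,\alpha,\beta_k)$ with an $X'_k\times Y_k$ rectangle beside it, and is omitted if $Y_k=0$. The third tier is an $L\times Y'$ rectangle. These rectangles fit in the pallet, and their total area is

$$LW-L\psi(f)-\sum_k\varphi(i_k)Y_k\ge LW-t\Delta .$$

It remains to add up their losses.

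- By Lemma 5, each special rectangle has loss at most $M$.
- By Lemma 3, transposed, each adjoining rectangle has loss at most $w_t(X'_k,Y_k)+15M\le1+15M$.
- Modulo $t$, the length $Y'$ is within 3 of $W$. By Lemma 3, the third tier has loss at most $w_t(L,W)+3+30M$.

The total is at most $w_t(L,W)+62M+5\le w_t(L,W)+64M$. □

**Theorem 4.** *Every PLP instance satisfies*

$$U_P-z\le z_{LP}-z\le\min\big\{5W/a,\ 75\sqrt{L/a}\,\big\}\le49z^{1/3}.$$

**Proof.** Let $\nu=L/a\ge\mu=W/a$. Theorem 2 gives $z_{LP}-z\le5\mu$. If $\mu\le15\sqrt\nu$, this is at most $75\sqrt\nu$.

Otherwise $\nu\ge\mu>15\sqrt\nu$, so $\sqrt\nu>15$ and $\mu>8$. Lemmas 4 and 6 then give

$$z_{LP}-z\le61\nu/\mu+64(\sqrt\nu+1)\le\Big(64+\frac{125}{15}\Big)\sqrt\nu\le75\sqrt\nu .$$

Finally, by (3), the cube of $\min\{5\mu,75\sqrt\nu\}$ is at most $5\cdot75^2\mu\nu\le112500z<49^3z$. □

We can now state the quantitative form of the dominance theorem.

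**Theorem 5.** *As $N\to\infty$, with each maximum taken over all PLP instances with $z\le N$,*

$$\max(U_P-z)=\Theta(N^{1/3}),\qquad \max(U_H-z)=\Theta(N^{1/2}),\qquad \max(U_H-U_P)=\Theta(N^{1/2}).$$

**Proof.** The upper estimates follow from Theorems 2 and 4, together with $U_P\ge z$. For the first lower estimate, take Instance 2 with $k=\lfloor N^{1/3}/8\rfloor$. For the other two, take Instance 1 with the largest even $q\le\sqrt N$. □

## 5. Conclusions

The packing bound can exceed the optimum by arbitrarily many boxes, even when $a<2b$. This answers the question of Letchford and Amaral. Its worst-case error grows as the cube root of the optimum, whereas that of the hybrid bound grows as the square root.

The pallets of Instance 2 become increasingly elongated, and this is necessary for an error of order $z^{1/3}$. Indeed, Theorem 4 and (3) give $U_P-z\le75(4zL/W)^{1/4}$. We do not know whether the error is bounded when $L/W$ is bounded.

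We have not tried to optimize the constants or to find the smallest instance with error two. The worst-case error of the bound of Nelissen (1993), which is incomparable with the packing bound, is not determined here.
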